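# A Square-Root Law for Mixing with Virtual Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Shatter, a decentralized learning system, each participant runs $k$ virtual nodes, each of which sends a $1/k$ share of the model to $r$ random peers. A participant thus meets $kr$ peers with the bandwidth of $r$ full models. We ask how much faster this network can average models. Full-model gossip divides the mean squared error by $r+1$ per round, and Shatter as published does slightly worse. We prove that, in large networks, the best factor for local protocols lies between $r\sqrt k$ and $(r+1)\sqrt k$, for every $k$ and $r$. A simple protocol attains the lower bound, and the upper bound allows arbitrary linear coding across parameters. Knowing all future graphs helps little, on this network or on any near-Ramanujan expander. If requests reveal nothing about a virtual node's owner, the factor falls to $O(r\log k)$.

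## 1 Introduction

Decentralized learning (DL) alternates local training with approximate averaging over a sparse graph. In epidemic learning (EL) [2], each node exchanges its full model with $r$ fresh random neighbors. This divides the mean squared distance to the global average by about $r+1$. We call this factor the *gain* per round.

Biswas et al. [1] built Shatter on EL to improve privacy. Each real node (RN) cuts its model into $k$ chunks and gives them to $k$ virtual nodes (VNs), which form a random $r$-regular graph. Their measured accuracy rises with $k$, which they ascribe to better mixing. Yet the later worst-case analysis of fragmented models only matches EL, whatever the number of fragments [3]. Counting contacts would allow a gain of $kr+1$, while counting received copies of a parameter suggests $r+1$.

*How fast can a network of virtual nodes mix?* The answer is essentially the geometric mean of these two counts.

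| Protocol | Gain per round |
|---|---|
| EL | $r+1$ |
| Shatter as published, $k\ge2$ | less than $r+1$ |
| Requests independent of the owner | $O(r\log(2k))$ |
| **Best local protocol** | **between $r\sqrt k$ and $(r+1)\sqrt k$** |
| Planner that knows all the random graphs | at most $r\sqrt k+O(\sqrt{kr}\,\log\log(16kr))$ |
| Planner that chooses the graphs (classical) | $kr+1$ |

Our contributions are these:

- We give Lens, a protocol with gain at least $(kr+1)/\sqrt k$ that keeps Shatter's graph and per-edge load (Sections 4 and 5.1).
- We prove that no local linear protocol beats this gain by more than a factor $1+1/r$ (Section 5.2).
- We show that a speedup polynomial in $k$ requires the VNs of one owner to coordinate their requests (Section 5.3).
- We bound centrally planned protocols on arbitrary expanders. The bound shows that good expansion *limits* the speed of chunked averaging (Section 5.4).

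## 2 Background and Preliminaries

There are $n$ RNs. Node $i$ holds a model $\theta_i\in\mathbb R^d$, split into $k$ chunks of $d/k$ coordinates. Each round uses an independent, uniformly random $r$-regular graph on the $nk$ VNs. Merging the VNs of each RN gives a multigraph of degree
$$D=kr .$$
Each VN numbers its edges at random, so an RN has $D$ *ports* per round.

In Shatter, the $s$-th VN always sends chunk $s$. An RN replaces each chunk by the plain average of its own copy and the copies it receives. The case $k=1$ is EL.

Let $\bar\theta=\frac1n\sum_i\theta_i$. As in [1], an averaging protocol with outputs $y_i$ has *contraction* $\rho$ if, for all inputs,
$$\mathbb E\,\frac1n\sum_i\|y_i-\bar\theta\|^2\le\rho\cdot\frac1n\sum_i\|\theta_i-\bar\theta\|^2. \tag{1}$$
We always mean the least such $\rho$.

## 3 Motivation behind Lens

**1) Fixed chunks do not speed up mixing.** An RN in Shatter receives $r$ copies of each chunk on average, and fluctuations in this number hurt.

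**Proposition 1.** *As $n\to\infty$, the contraction of $t$ rounds of Shatter tends to $\beta^t$, where*
$$\beta=\frac{k\left(1-(1-1/k)^{D+1}\right)}{D+1}\ge\frac1{r+1}.$$
*Equality holds only for $k=1$.*

The proof is in Appendix A.1. It concerns the aggregation rule described above. The convergence proof in [1] instead gives every received copy weight $1/r$. For $k\ge2$ that operator does not fix equal inputs, so it satisfies (1) for no finite $\rho$.

**2) Specializing pays.** If a node asks all its neighbors for the same chunk, it averages $kr+1$ copies. If every node does this for a random chunk, then in the next round each node receives about $r$ such averages of every chunk. The two rounds gain about $kr^2$.

**3) It does not pay twice in a row.** Only about $r$ of a specialist's new neighbors share its specialty. Our converses show that no schedule or code avoids this obstruction.

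## 4 Design of Lens

### 4.1 System Model

In a *linear protocol*, each edge carries a *payload* of $d/k$ real numbers in each direction per round. A payload is a linear function of the sender's input and the payloads it received in earlier rounds. The output is a linear function of the node's input and all payloads it received. Coefficients never depend on the inputs. We distinguish three classes by what they may depend on.

- **Planned.** Coefficients may depend on all graphs, past and future, and on further randomness.
- **Local.** In each round, every node first sends a *request* on each port, and then a *reply* consisting of a header and the payload. Requests and headers are arbitrary messages independent of the inputs. A node's requests, headers and coefficients may depend on its identity, its private random seeds, a public seed, and all requests and headers received so far.
- **Blind.** The protocol is local, and each VN has its own independent seed. Its requests depend only on that seed, the public seed, the round and the port. Replies are unrestricted.

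Shatter is blind, as is every local protocol without requests.

A protocol is *uncoded* if every transmitted number has a label $\ell\in[d]$ and is computed only from the sender's coordinate $\ell$ and received numbers labeled $\ell$. The same must hold for coordinate $\ell$ of the output.

### 4.2 Lens Workflow

For each chunk, a node keeps a *sum*, initially its own chunk, and a *count*, initially $1$. To send a chunk, it sends the sum as payload, with the chunk index and count in the header. The receiver adds both to its own. There are three kinds of round.

1. **Focus.** Each node draws a fresh uniform color $c\in[k]$ and requests chunk $c$ on all $D$ ports.
2. **Spread.** Each node sends the chunk of its latest color on all $D$ ports.
3. **Fill.** For each $s$, the $s$-th VN requests chunk $s$ on its $r$ ports.

Lens runs $m$ focus–spread pairs and then $f$ fill rounds. For each chunk it outputs the sum divided by the count. The fill rounds repair the chunks whose counts happen to be small. Lens is local and uncoded.

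## 5 Theoretical Analysis

**Notations.** Logarithms are natural, and $C$ denotes absolute constants. For a class of protocols, let $\rho_t$ be the limit inferior, as $n\to\infty$, of the best $t$-round contraction. The gain of the class is $\Lambda=\limsup_{t\to\infty}\rho_t^{-1/t}$. All bounds are uniform in $d$, which may depend on $n$. Put
$$g_-=\frac{kr+1}{\sqrt k},\qquad g_+=\sqrt{(1+r\sqrt k)^2+r(k-1)}.$$

### 5.1 Mixing of Lens

**Theorem 2.** *Let $f$ be the least integer of the same parity as $t$ with $(r+1)^f\ge19\,t\log(D+1)$, and suppose $f\le t$. Then Lens with $m=(t-f)/2$ has contraction at most*
$$g_-^{-(t-f)}+o(1)\qquad(n\to\infty).$$
*A single focus–spread pair, with no fill rounds, has contraction at most*
$$\frac{1+3/r}{kr^2}+e^{-r}+o(1).$$

The proof is in Appendix A.1. Note that $f=O(\log t)$ for fixed $k$ and $r$.

### 5.2 Optimality

**Theorem 3.** *Every local $t$-round protocol has contraction at least $g_+^{-t}-o(1)$, where the error term depends only on $n,k,r,t$. Consequently, for all $k,r\ge1$,*
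$$r\sqrt k<g_-\le\Lambda_{\rm local}\le g_+\le(r+1)\sqrt k .$$

The proof is in Appendix A.2. It describes each node's knowledge by a $d\times d$ information matrix and tracks the mean square of that matrix in the best choice of coordinates.

*Remark 1.* For $k=1$ we have $g_-=g_+=r+1$, so EL is exactly optimal. For $k=r=8$, the default in [1], the optimal gain lies between $22.9$ and $24.8$, against about $8.13$ for Shatter. In the large-$n$ limit, two rounds divide the error by about $66$ in Shatter, by $81$ in EL, and by at least $330$ in Lens.

*Remark 2.* Linearity can be weakened to differentiability. Scale the inputs by $\varepsilon\to0$ in (1) and apply Fatou's lemma. The derivative of the protocol at $\theta=0$ is then a linear protocol of the same class whose contraction is no larger.

### 5.3 The Price of Blind Requests

In a focus round, all VNs of one RN request the same chunk, which is evidence that they share an owner. Some such coordination is unavoidable.

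**Theorem 4.** *Every blind $t$-round protocol has contraction at least $(Cr\log(2k))^{-t}-o(1)$. Hence $\Lambda_{\rm blind}\le Cr\log(2k)$.*

The proof is in Appendix A.3. The constant is not optimized, and the separation from Lens concerns large $k$.

### 5.4 Planning and Expansion

Write $y_i=T_i\theta$, where $\theta\in\mathbb R^{nd}$ stacks the inputs. Let $U:\mathbb R^d\to\mathbb R^{nd}$ repeat a vector $n$ times, and let $\operatorname{tr}=\frac1d\operatorname{Tr}$. Equal inputs in (1) force $T_iU=I$ almost surely. Averaging (1) over standard Gaussian inputs then gives
$$\rho\left(1-\tfrac1n\right)\ge\mathbb E\nu-\tfrac1n,\qquad\text{where }\nu=\frac1n\sum_i\operatorname{tr}(T_iT_i^\top). \tag{2}$$

Let $R_i^0=\{i\}$, and let $R_i^\tau$ be the union of $R_j^{\tau-1}$ over $j=i$ and the round-$\tau$ neighbors $j$ of $i$. Node $i$ is *tree-like at time $\tau$* if $|R_i^\tau|=(D+1)^\tau$.

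**Theorem 5.** *Fix any $t$ multigraphs of degree $D$ whose adjacency matrices satisfy $\|A_\tau-\frac Dn\mathbf 1\mathbf 1^\top\|_{\rm op}\le\lambda$, with $\lambda\ge1$. Put*
$$\Gamma(\lambda)=r\sqrt k+C\lambda\log\log(16D).$$
*Every linear protocol on these graphs with $T_iU=I$ for all $i$ satisfies $\nu\ge\gamma^2\,\Gamma(\lambda)^{-t}$, where $\gamma$ is the fraction of nodes that are tree-like at time $t$. If it is uncoded, then $\nu\ge\Gamma(\lambda)^{-t}$ regardless of $\gamma$.*

**Corollary 6.** *On Shatter's random graphs, with $\Gamma=\Gamma(2\sqrt D)$, the following hold.*

*(i) $\Lambda_{\rm planned}\le\Gamma$.*

*(ii) For each $\delta>0$ there is $C'=C'(k,r,\delta)$ with this property for all large $n$ and all $\varepsilon\in[C'/n,1]$. Repeated Lens reaches contraction $\varepsilon$ within $(1+\delta)\frac{\log(1/\varepsilon)}{\log g_-}+C'$ rounds, and every uncoded planned protocol needs at least $\frac{\log(1/\varepsilon)}{\log\Gamma}-C'$ rounds.*

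The proofs are in Appendices A.4 and A.5. The ratio $\log\Gamma/\log g_-$ tends to $1$ as $kr\to\infty$.

*Remark 3.* Expansion is essential to Theorem 5. Hierarchical all-reduce averages $n=k(D+1)^m$ models exactly in $m+2$ rounds, on graphs of degree at most $D$. First, groups of $k$ nodes assign one chunk to each member. Nodes holding the same chunk then average in cliques of size $D+1$, along the $m$ axes of a grid. Finally, each group shares its results. This gives gain $kr+1$, using disconnected graphs in every round.

### 5.5 Overhead of Lens

Each RN sends $dr$ parameters per round to other VNs, as in Shatter. Its traffic to its own VNs can rise from $d$ to $dr$, because one VN may serve several chunks. Each edge also carries a chunk index and a count. Requests do not depend on the models, so they can be sent during local training.

## 6 Related Work

**Fragmented gossip.** Segmented gossip [4] pulls different model segments from different peers, and Stream Learning [5] studies fair scheduling of model partitions. Mosaic Learning [3] is the closest analysis. Its worst-case rate does not depend on the number of fragments, and the benefit it identifies comes from the curvature of a quadratic loss. Our gain holds for arbitrary inputs and involves no loss function.

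**All-reduce.** A focus–spread pair is a randomized form of the classical reduce-scatter and all-gather. That pattern has been used for learning over lossy complete networks [6] and within coordinated groups [7]. Known bounds for collectives concern the latency and bandwidth of exact aggregation [8, 9]. What is new here is the optimal rate of approximate averaging on random graphs, and in particular the converses.

**Gossip with many messages.** Piece selection [10] and linear coding [11] both accelerate dissemination. In our setting, selection by the receiver gains a factor of order $\sqrt k$, while coding adds at most a factor $1+1/r$ to the local gain.

**Techniques.** The optimization over coordinates in our potential follows the idea of capacity in operator scaling [12]. The split into light and heavy terms in Appendix A.4 adapts that of Kahn and Szemerédi [13]. The hyperbolic-secant estimate there is a standard device for operator inequalities [14].

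## 7 Final Remarks

At a fixed load between VNs, $k$ virtual nodes can multiply the gain of random gossip by about $\sqrt k$, and by no more.

**Scope.** Our results concern the averaging step in large networks. We make no claim about test accuracy. Lens does not inherit Shatter's privacy analysis, since sibling VNs share a color and serve varying chunks.

**Open questions.** We do not know whether the $\log\log$ factor in Theorem 5 is needed. For coded protocols, our converses use tree-like neighborhoods. Coding might help once the number of rounds is of order $\log n$.

## A Postponed Proofs

**The limiting tree.** Fix $k,r,t$. Grow a tree $\mathbb T$ from a root $o$ so that every vertex has one edge at each of its $D$ ports in each of the $t$ rounds. An edge belongs to the same round at both ends, and its port at the child is uniform. Mark each vertex with an independent uniform identity in $[n]$ and independent seeds.

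A ball of fixed radius around a uniform RN, in the union of the $t$ graphs, can be coupled to equal the corresponding ball of $\mathbb T$ with probability $1-o(1)$. This is the standard local convergence of random regular graphs. A bounded exploration meets a cycle of VNs with probability $o(1)$. By symmetry, each new VN is uniform among those not yet seen in its round, so an RN is repeated with probability $o(1)$.

The output map of a local protocol at $o$ is determined by the public seed and the ball of radius $2t$. We extend protocols arbitrarily to histories with repeated identities. Every vertex of $\mathbb T$ is tree-like at all times.

### A.1 Proofs of Proposition 1 and Theorem 2

Both protocols act on each chunk by a random stochastic matrix $W$. Its law is the same for all chunks and is invariant under relabeling nodes.

Let $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. The matrix $\mathbb E(W-\Pi)^\top(W-\Pi)$ commutes with all permutations and annihilates $\mathbf 1$, so it is a multiple of $I-\Pi$. Hence (2) is an equality. Since $\sum_uW_{iu}^2\le1$, the contraction converges to $\mathbb E\sum_uW_{ou}^2$, computed on $\mathbb T$.

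**Shatter.** In each round the root receives $B\sim\mathrm{Bin}(D,1/k)$ copies of a given chunk. These copies and its own involve disjoint sets of inputs. Their squared coefficient norms have the same law and are independent of $B$. Each round therefore multiplies $\mathbb E\sum_uW_{ou}^2$ by $\mathbb E\frac1{1+B}=\beta$. Jensen's inequality gives $\beta\ge\frac1{r+1}$, strictly unless $k=1$. ∎

**Lens.** Fix a chunk $s$. On $\mathbb T$, a sum with count $w$ consists of $w$ distinct inputs. The limiting contraction is therefore $\mathbb E[1/w]$, where $w\ge1$ is the root's final count.

Consider one focus–spread pair, with closed neighborhoods $N_1[\cdot]$ in the focus round and $N_2[\cdot]$ in the spread round. Then
$$w_i^{\rm after}\ge\sum_{j\in N_2[i]}\mathbf 1\{c_j=s\}\sum_{u\in N_1[j]}w_u^{\rm before}.$$
The counts on the right are i.i.d. and independent of the colors. After $m$ pairs, a count thus stochastically dominates generation $Z_m$ of a Galton–Watson process with offspring $(D+1)B'$, where $B'\sim\mathrm{Bin}(D+1,1/k)$.

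The offspring mean is $\mu=g_-^2\ge4$, and its variance is $\mu^2\frac{k-1}{D+1}\le\mu^2$. Hence
$$\mathbb EZ_m=\mu^m,\qquad\mathbb EZ_m^2\le\mu^{2m}\Big(1+\sum_{a\ge0}\mu^{-a}\Big)\le\tfrac73\mu^{2m}.$$

After the fill rounds, $w$ dominates a sum of $F=(r+1)^f$ independent copies of $Z_m$. Independent nonnegative variables satisfy [15]
$$\mathbb P\Big(\sum X_a\le\sum\mathbb EX_a-x\Big)\le\exp\Big(-\frac{x^2}{2\sum\mathbb EX_a^2}\Big).$$
Taking $x=F\mu^m/2$ gives
$$\mathbb E[1/w]\le\frac2{F\mu^m}+e^{-3F/56}\le\frac1{2\mu^m}+(D+1)^{-t}\le\mu^{-m}=g_-^{-(t-f)}.$$
Here we used $F\ge19t\log(D+1)\ge4$, $f\ge1$ and $2\le g_-\le D+1$.

For a single pair, $w\ge\max\{1,(D+1)B'\}$ and $\mathbb P(B'=0)\le e^{-r}$. For $b\ge1$ we have $\frac1b\le\frac1{b+1}+\frac3{(b+1)(b+2)}$. The second claim follows from the binomial bounds
$$\mathbb E\frac1{B'+1}\le\frac k{D+2}\le\frac1r,\qquad\mathbb E\frac1{(B'+1)(B'+2)}\le\frac{k^2}{(D+2)(D+3)}\le\frac1{r^2}.\qquad∎$$

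### A.2 Proof of Theorem 3

Fix all coefficients. Let $K_i^\tau\subseteq\mathbb R^{nd}$ be the span of the linear functionals of $\theta$ that node $i$ holds after round $\tau$. For a subspace $K$ with orthogonal projector $\Pi_K$, define its *information matrix* $J(K)=U^\top\Pi_KU$. Write $J_i^\tau=J(K_i^\tau)$. The same definitions apply on $\mathbb T$, where only finitely many inputs are involved.

**Lemma 7.** *We have $J_i^\tau\succeq J_i^0=I$. If $T_iU=I$, then $T_iT_i^\top\succeq(J_i^t)^{-1}$. If $i$ is tree-like at time $\tau$, with round-$\tau$ neighbors $j_1,\dots,j_D$, then*
$$J_i^\tau=J_i^{\tau-1}+\sum_{p=1}^DM_p,\qquad0\preceq M_p\preceq J_{j_p}^{\tau-1},\qquad\operatorname{rank}M_p\le d/k, \tag{3}$$
*where $M_p$ is the information matrix of the payload received on port $p$.*

*Proof.* The map $K\mapsto J(K)$ is monotone and is additive over orthogonal subspaces. Also, $\operatorname{rank}J(K)\le\dim K$, and a node's own input has information matrix $I$.

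The payload on port $p$ spans a subspace of $K_{j_p}^{\tau-1}$, which is supported on the inputs in $R_{j_p}^{\tau-1}$. At a tree-like node these sets and $R_i^{\tau-1}$ are disjoint. This proves (3).

Finally, put $V=\Pi_{K_i^t}U$. The rows of $T_i$ lie in $K_i^t$, so $T_iV=I$. Since $V^\top V=J_i^t$, the matrix $V(J_i^t)^{-1}V^\top$ is an orthogonal projector. Therefore $T_iT_i^\top\succeq T_iV(J_i^t)^{-1}V^\top T_i^\top=(J_i^t)^{-1}$. ∎

For a possibly random matrix, write $\|Z\|_q=(\mathbb E\operatorname{tr}|Z|^q)^{1/q}$. For a bounded random matrix $J\succeq I$ and $q\ge2$, define the potential
$$\Phi_q(J)=\inf_{\det X=1}\|X^\top JX\|_q,$$
where $X$ is deterministic. Note that $\Phi_q(I)=1$.

**Lemma 8.** *The infimum is attained. For $q=2$, a minimizer satisfies $\mathbb E(X^\top JX)^2=\Phi_2(J)^2I$. For every event $\mathcal E$,*
$$\mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}J^{-1}]\ge\mathbb P(\mathcal E)^2/\Phi_q(J).$$

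*Proof.* The objective is continuous and at least $\operatorname{tr}(X^\top X)$, so a minimizer exists. For $q=2$, replace it by $Xe^{\varepsilon H}$, with $H$ symmetric and traceless. Differentiating at $\varepsilon=0$ gives $\operatorname{tr}\big(H\,\mathbb E(X^\top JX)^2\big)=0$. So $\mathbb E(X^\top JX)^2$ is a multiple of $I$, and its trace identifies the multiple.

Let $\Delta=(\det J)^{1/d}$. The AM–GM inequality gives $\operatorname{tr}J^{-1}\ge1/\Delta$ and $\Delta\le\operatorname{tr}(X^\top JX)$. Thus $\mathbb E\Delta\le\Phi_q(J)$. By Cauchy–Schwarz, $\mathbb P(\mathcal E)^2\le\mathbb E[\mathbf 1_{\mathcal E}/\Delta]\,\mathbb E\Delta$. ∎

*Proof of Theorem 3.* Since $0\le\operatorname{tr}J^{-1}\le1$, inequality (2), Lemma 7 and the coupling give
$$\rho\ge\mathbb E_{\mathbb T}\operatorname{tr}(J_o^t)^{-1}-o(1). \tag{4}$$
Condition on the public seed and fix a round $\tau$. Write $J=J_o^{\tau-1}$, $J'=J_o^\tau$ and $J_p=J_{j_p}^{\tau-1}$. By Lemma 8, it suffices to show $\Phi_2(J')\le g_+\Phi_2(J)$.

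**Independence.** Cut the root's $D$ round-$\tau$ edges. Let $\mathcal F$ be the marked component of the root, and let $\mathcal B_p$ be the marked branch behind port $p$, including the port at its end. These $D+1$ objects are independent.

The matrix $J$ and the root's round-$\tau$ requests are functions of $\mathcal F$. Each $J_p$ is a function of $\mathcal B_p$ and has the law of $J$. Each $M_p$ is a function of $(\mathcal F,\mathcal B_p)$. In particular, the $M_p$ are independent given $\mathcal F$.

**Normalization.** The relations (3) are preserved by a common congruence and by scaling. By Lemma 8, we may assume $\Phi_2(J)=1$ and $\mathbb EJ^2=I$. Then $\|M_p\|_2\le1$.

**One message.** If $G\succeq0$ and $0\preceq M\preceq J_p$ has rank at most $d/k$, then
$$\big(\operatorname{tr}GM\big)^2\le\tfrac1k\operatorname{tr}\big[(G^{1/2}MG^{1/2})^2\big]\le\tfrac1k\operatorname{tr}(GJ_pGJ_p)\le\tfrac1k\operatorname{tr}(G^2J_p^2).$$
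The outer steps are Cauchy–Schwarz, and the middle step is monotonicity of eigenvalues.

Apply this with $M=M_p$ and $G=\bar M_p:=\mathbb E[M_p\mid\mathcal F]$, which is independent of $J_p$. With $m_p=\|\bar M_p\|_2$,
$$m_p^2=\mathbb E\operatorname{tr}(\bar M_pM_p)\le k^{-1/2}\big(\operatorname{tr}(\mathbb E\bar M_p^2\;\mathbb EJ_p^2)\big)^{1/2}=k^{-1/2}m_p.$$
Hence $m_p\le k^{-1/2}$.

**All messages.** Conditional independence gives
$$\|J'\|_2^2=\Big\|J+\sum_p\bar M_p\Big\|_2^2+\sum_p\big(\|M_p\|_2^2-m_p^2\big)\le\Big(1+\sum_pm_p\Big)^2+D-\sum_pm_p^2.$$
The right side increases in each $m_p$. It is therefore at most $(1+D/\sqrt k)^2+D-D/k=g_+^2$, as required.

Theorem 2 gives $\Lambda_{\rm local}\ge g_-$. The inequality $g_+\le(r+1)\sqrt k$ follows from $2\sqrt k-1\le k$. ∎

### A.3 Proof of Theorem 4

We use the matrix Rosenthal inequality [16, Corollary 7.4]. It implies that independent positive semidefinite random matrices $P_s$ satisfy, for $q\ge3$,
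$$\Big\|\sum_sP_s\Big\|_q\le2\Big\|\sum_s\mathbb EP_s\Big\|_q+4q\Big(\sum_s\|P_s\|_q^q\Big)^{1/q}. \tag{5}$$

Keep the setup of Appendix A.2. Put $q=3+\log k$ and $a=er$, so that $rk^{1/q}\le a$. Normalize so that $\|J\|_q=\Phi_q(J)=1$. Then $\|M_p\|_q\le1$. Hölder's inequality and the rank bound give $\mathbb E\operatorname{tr}M_p\le k^{1/q-1}$.

Let $P_s$ be the sum of $M_p$ over the $r$ ports of the root's $s$-th VN. It depends only on that VN's seed and its $r$ branches, so $P_1,\dots,P_k$ are independent. Moreover $\|P_s\|_q\le r$, and $S=\sum_s\mathbb EP_s$ has $\operatorname{tr}S\le a$.

Set $Y=(S+qaI)^{-1/2}$. Then
$$\|YJY\|_q\le1,\qquad\|YSY\|_q\le1,\qquad\Big(\sum_s\|YP_sY\|_q^q\Big)^{1/q}\le\frac{rk^{1/q}}{qa}\le\frac1q.$$
By (5), $\|YJ'Y\|_q\le7$. Rescaling $Y$ to determinant $1$ and using AM–GM,
$$\Phi_q(J')\le7\det(S+qaI)^{1/d}\le7(q+1)a\le Cr\log(2k).$$
Lemma 8 and (4) finish the proof. ∎

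### A.4 Proof of Theorem 5

Messages need no longer be independent, so we use expansion instead. In this subsection $\mathbb E$ averages over a uniform node, and a family $(J_i)$ is viewed as a random matrix $J$.

**Lemma 9.** *Let $A$ be one of the matrices in Theorem 5, and let $J_i\succeq I$ for all $i$. For each directed edge $e:j\to i$, let $0\preceq M_e\preceq J_j$ have rank at most $d/k$. Put $J_i'=J_i+\sum_{e\text{ into }i}M_e$. Then $\Phi_2(J')\le\Gamma(\lambda)\Phi_2(J)$.*

*Proof.* Normalize so that $\Phi_2(J)=1$ and $\mathbb EJ^2=I$. Then $\mathbb EJ\preceq\frac12\mathbb E(I+J^2)=I$. Put $G_i=J_i'/\|J'\|_2$. All $J_j$ and $G_i$ are positive definite, $\|G\|_2=1$, and
$$\|J'\|_2=\mathbb E\operatorname{tr}(GJ')\le1+\Sigma,\qquad\Sigma=\frac1n\sum_{e:j\to i}\operatorname{tr}(G_iM_e).$$

Write the spectral decompositions as $J_j=\sum_aaP_{j,a}$ and $G_i=\sum_bbQ_{i,b}$. For an $n\times n$ matrix $B$ and a function $F$, set
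$$B[F]=\frac1n\sum_{i,j}B_{ij}\sum_{a,b}F(a,b)\operatorname{tr}(P_{j,a}Q_{i,b}).$$
This is monotone in $F$ when $B$ has nonnegative entries.

Write $A=\bar A+N$, with $\bar A=\frac Dn\mathbf 1\mathbf 1^\top$. For complex-valued functions $\alpha_1,\alpha_2$,
$$\begin{aligned}\bar A[\alpha_1(a)\alpha_2(b)]&=D\operatorname{tr}\big(\mathbb E\alpha_1(J)\,\mathbb E\alpha_2(G)\big),\\ \big|N[\alpha_1(a)\alpha_2(b)]\big|&\le\lambda\|\alpha_1(J)\|_2\|\alpha_2(G)\|_2 .\end{aligned} \tag{6}$$
For the inequality, expand the trace in matrix entries, apply $\|N\|_{\rm op}\le\lambda$ to each entry, and use Cauchy–Schwarz.

**Step 1: small products $ab$.** Fix $e:j\to i$ and put $V_e=M_e^{1/2}J_j^{-1/2}$. Then $\|V_e\|_{\rm op}\le1$, the rank bound gives $\|V_e\|_2^2\le1/k$, and
$$\operatorname{tr}(G_iM_e)=\|V_eJ_j^{1/2}G_i^{1/2}\|_2^2.$$
With $\kappa=\sqrt k$, split $J_j^{1/2}G_i^{1/2}=L+H$, where
$$L=\sum_{a,b}\frac{\kappa\sqrt{ab}}{ab+\kappa}P_{j,a}Q_{i,b},\qquad H=\sum_{a,b}\frac{(ab)^{3/2}}{ab+\kappa}P_{j,a}Q_{i,b}.$$
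For $u>0$,
$$\frac{\kappa\sqrt u}{u+\kappa}=\frac{\sqrt\kappa}2\operatorname{sech}\Big(\frac12\log\frac u\kappa\Big)=\frac{\sqrt\kappa}2\int_{\mathbb R}(u/\kappa)^{\mathrm i\xi}\operatorname{sech}(\pi\xi)\,d\xi.$$
So $L$ is $\sqrt\kappa/2$ times an average of the unitary matrices $\kappa^{-\mathrm i\xi}J_j^{\mathrm i\xi}G_i^{\mathrm i\xi}$. Therefore $\|V_eL\|_2^2\le\kappa/(4k)$.

The matrices $P_{j,a}Q_{i,b}$ are mutually orthogonal in the trace inner product. Hence
$$\|V_eH\|_2^2\le\|H\|_2^2=\sum_{a,b}h(a,b)\operatorname{tr}(P_{j,a}Q_{i,b}),\qquad h(a,b)=\frac{(ab)^3}{(ab+\kappa)^2}.$$
Using $(x+y)^2\le2x^2+2y^2$ and summing over the $nD$ directed edges,
$$\Sigma\le\tfrac12r\sqrt k+2A[h]. \tag{7}$$

Let $\phi(x)=(1+e^{-x})^{-2}$, so that $h=ab\,\phi(\log\frac{ab}\kappa)$. With $m=2\log D$, write
$$h=h_1+h_2,\qquad h_2=ab\,\phi\Big(\log\frac{ab}\kappa-m\Big).$$

**Step 2: intermediate products.** Since $h_1\le h\le a^2b^2/(4\kappa)$, formula (6) gives $\bar A[h_1]\le D/(4\kappa)=r\sqrt k/4$.

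The function $\chi(x)=\phi(x)-\phi(x-m)$ is the convolution $\phi'*\mathbf 1_{[0,m]}$. Both $\phi'$ and $\phi''$ are integrable, so
$$|\hat\chi(\xi)|\le\min\{m,2/|\xi|\}\cdot\min\{1,C/|\xi|\},\qquad\int|\hat\chi|\le C\log(2+m).$$
Fourier inversion gives
$$h_1(a,b)=\frac1{2\pi}\int\hat\chi(\xi)\,\kappa^{-\mathrm i\xi}a^{1+\mathrm i\xi}b^{1+\mathrm i\xi}\,d\xi.$$
By (6), $|N[h_1]|\le C\lambda\log(2+m)$.

**Step 3: large products.** Put $\psi(a)=\min\{a,a^2/D\}$. Since $\phi(x)\le\min\{1,e^x\}$,
$$h_2\le ab\min\{1,ab/D^2\}\le\psi(a)\,b+a\,\psi(b).$$
We have $\mathbb E\psi(J)\preceq I/D$, $\operatorname{tr}\mathbb EG\le1$, $\mathbb EJ\preceq I$ and $\operatorname{tr}\mathbb E\psi(G)\le1/D$. So (6) gives $A[h_2]\le2+2\lambda$.

Substituting Steps 2 and 3 into (7),
$$\Phi_2(J')\le\|J'\|_2\le r\sqrt k+C\lambda\log(2+2\log D)+4\lambda+5.$$
This is at most $\Gamma(\lambda)$ when the constant in its definition is large enough. ∎

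*Proof of Theorem 5.* Define $\hat J_i^0=I$. If $i$ is tree-like at time $\tau$, obtain $\hat J_i^\tau$ from $\hat J_i^{\tau-1}$ by adding the matrices $M_p$ of (3). Otherwise add nothing.

If $i$ is tree-like at time $\tau$, then it and its round-$\tau$ neighbors are tree-like at time $\tau-1$. By induction, $\hat J_i^\tau=J_i^\tau$ at tree-like nodes, and Lemma 9 applies to $\hat J$ in every round. Thus $\Phi_2(\hat J^t)\le\Gamma(\lambda)^t$. Lemmas 7 and 8, with $\mathcal E$ the set of nodes tree-like at time $t$, give $\nu\ge\gamma^2\Gamma(\lambda)^{-t}$.

For an uncoded protocol, define diagonal matrices $\hat J_i^\tau$ by the recursion of Lemma 9, starting from $I$. Take $M_e$ to be the restriction of $\hat J_j^{\tau-1}$ to the labels carried by $e$. By induction, the $\ell$-th diagonal entry of $\hat J_i^\tau$ bounds the number of inputs on which the numbers labeled $\ell$ at node $i$ depend.

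Row $\ell$ of $T_i$ has at most that many nonzero entries, and they sum to $1$. By Cauchy–Schwarz, $\operatorname{tr}(T_iT_i^\top)\ge\operatorname{tr}(\hat J_i^t)^{-1}$ at every node. Lemmas 8 and 9 give $\nu\ge\Gamma(\lambda)^{-t}$. ∎

### A.5 Proof of Corollary 6

The VN graph arises from a uniform pairing of the $nD$ ports, conditioned on that graph being simple. For fixed $r$, this event has probability bounded away from $0$. Without the conditioning, the merged graph is the configuration model of degree $D$.

For $D\ge3$ and any fixed $\eta>0$, the nontrivial eigenvalues of this model have modulus at most $2\sqrt{D-1}+\eta$, except with probability $O(n^{-1/2})$. This is [17, Theorem 2 and (13)], with the Ihara–Bass formula. So each round's graph admits $\lambda=2\sqrt D$, except with probability $O(n^{-1/2})$. For $D\le2$ this value of $\lambda$ is always valid.

**(i)** For fixed $t$, we have $\gamma\to1$ in probability. Theorem 5 and (2) give $\rho\ge\Gamma^{-t}-o(1)$.

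**(ii), lower bound.** We may assume $t\le\log n/\log\Gamma$. Then all $t$ graphs admit $\lambda=2\sqrt D$ with probability at least $1/2$. The uncoded case of Theorem 5 and (2) give $\varepsilon\ge\frac12\Gamma^{-t}-\frac1n$. Hence $\Gamma^{-t}\le4\varepsilon$.

**(ii), upper bound.** By Theorem 2, there is a fixed length $b$ such that a $b$-round block of Lens has contraction at most $\rho:=g_-^{-b/(1+\delta)}$ for all large $n$. Apply this block repeatedly to its own output.

Let $V(\theta)=\frac1n\sum_i\|\theta_i-\bar\theta\|^2$. Each block multiplies $\mathbb EV$ by at most $\rho$. It remains to bound the drift of the mean.

In one block, the mean of a chunk moves by $\frac1n\sum_u(z_u-1)\theta_u$, restricted to that chunk, where $z$ is the vector of column sums of $W$. These sums add up to $n$ and lie in $[0,(D+1)^b]$, so $\|z-\mathbf 1\|^2\le n(D+1)^b$. By symmetry,
$$\mathbb E(z-\mathbf 1)(z-\mathbf 1)^\top=\frac{\mathbb E\|z-\mathbf 1\|^2}{n-1}(I-\Pi).$$
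The mean squared drift in one block is therefore at most $\frac{(D+1)^b}{n-1}V(\theta)$.

Add the drifts using the triangle inequality in $L^2$. After $a$ blocks the contraction is at most
$$\rho^a+\frac{(D+1)^b}{(n-1)(1-\sqrt\rho)^2}.$$
For $C'$ large, the second term is at most $\varepsilon/2$. Taking the least $a$ with $\rho^a\le\varepsilon/2$ gives the stated number of rounds. ∎
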